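# The Price of Sparsity in Learning to Impute

Claude

*Autonomous unpublished manuscript*

## Abstract

An imputation model for a sensor network is usually trained on records that are themselves mostly missing. We determine the worst-case cost of this in samples, when each of $n$ entries is observed independently with probability $p\le 1/2$ and the loss is bounded.

Take any learner that trains on $d$ complete samples at $B$ bits per entry and is tested at observation rate $(1-\delta)p$, where $0<\delta\le 1/2$. On every data distribution, its imputation risk can be matched within $\epsilon$ by a learner that is trained and tested at rate $p$ and uses $O(Bd/(\delta p\epsilon^2))$ samples. For binary data and fixed $\epsilon\le1/4$, the worst-case ratio of sparse to complete samples is
$$\Theta\Big(\frac{1}{\delta p+\sqrt{p/n}}\Big)$$
for every $\delta\in[0,1/2]$, provided $np\ge1000$ and $d\le 2^{\sqrt{np}}$. The conversion takes exponential time, and no general polynomial-time conversion exists if one-way functions do.

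We also study mask-and-reconstruct training with bounded values and a Lipschitz loss. Up to logarithms, linear propagation with an arbitrary learned transition matrix generalizes uniformly from $1/p$ samples, however many iterations it runs. One-step attention with free embeddings of width $F\ge3$ needs $\min\{F,1/p\}/p$ samples for uniform generalization when $np\ge1000$.

## 1 Introduction

Traffic and energy networks produce spatio-temporal series in which most values may be absent. Deng et al. [1] study missing rates as high as 95%, with the training set as sparse as the test set. They raise two theoretical questions. How is learnability from sparse data related to learnability from complete data? Does iterative propagation need more samples than one-step attention?

Their PAC bounds, stated for node-level prediction, leave both questions open. They are upper bounds only, and they apply only above an error level that does not shrink with the sample size. We answer the first question for imputation, and the second for the basic forms of the two architectures.

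Let $p$ be the probability that an entry is observed. A given pair of entries appears together once in $p^{-2}$ samples, and a given $k$-tuple once in $p^{-k}$. One might therefore expect the cost of sparsity to grow with the order of the interactions that a model uses. We show that it does not. A complete training set of $d$ samples contains $Bdn$ bits, so a learner has at most $2^{Bdn}$ possible outputs. Each sparse sample provides on the order of $pn$ entries with which to choose among them.

Our contributions are as follows.

- **A general conversion.** Any finite-precision learner on complete data can be matched from $O(B/(\delta p))$ times as many sparse samples, at fixed accuracy. Here the complete-data learner is tested with a fraction $\delta$ fewer observations. Without this slack the factor is $O(B\sqrt{n/p})$ for $np\ge1$ (Theorem 4.1).
- **A matching lower bound.** For binary data, $np\ge1000$ and $d\le2^{\sqrt{np}}$, the whole trade-off between these two regimes is optimal up to constants (Theorem 4.2).
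- **Imputation without co-observation.** For values in $[0,1]$ and a Lipschitz loss, $O(\log n/p)$ samples suffice at fixed accuracy to compete with the best mask-dependent convex combination of observed values (Corollary 4.4).
- **Iteration versus attention.** For linear propagation with a shared transition matrix, the worst-case generalization gap does not grow with the number of iterations. Wide one-step attention needs about $1/p$ times as many samples for a small gap (Theorems 4.6 and 4.7).

All of our upper bounds concern samples, not running time.

## 2 Related Works

**Estimation with missing entries.** Covariance estimation from randomly masked data has sample bounds of order $p^{-2}$ [2]. Nearest-neighbor completion also relies on pairwise overlap [3]. Dependence linear in $1/p$ is known under structural assumptions, such as low rank [4, 5]. Even [6] recently obtained it for clustering Gaussian mixtures with large clusters, together with low-degree evidence for a computational gap. Other recent work gives statistical and computational limits for parametric estimation under non-random missingness [7, 8]. These results concern specific models. We know of no earlier conversion for arbitrary imputation learners and distributions.

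**Training on incomplete data.** Hiding some observed values and reconstructing them is standard practice [9, 10]. Daras et al. [10] justify it at the population level, and we give finite-sample guarantees for it. Running a learner on all of its possible inputs and then selecting an output is a device of Hopkins et al. [11], who enumerate labelings to reduce agnostic learning to realizable learning. Treating the entries of a fixed array as the sampling units follows Srebro et al. [5]. Our lower bound uses coset coding, as in the wire-tap channel [12].

**Propagation and attention.** Label propagation [13] and feature propagation [14] diffuse observed values over a graph. Sample bounds are known for tuning the hyperparameters of such methods [15], whereas we let the entire transition matrix be learned. Our proof joins random walks as in Wilson's algorithm [16], and uses the random-order count behind Cohen's least-element lists [17]. Our attention lower bound uses the moment curve, which Sanford et al. [18] use to represent sparse attention patterns.

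## 3 Preliminaries

Throughout, $n\ge2$, $0<p\le1/2$, $0\le\delta\le1/2$ and
$$q=(1-\delta)p .$$
The letter $c$ denotes an absolute constant that may change between occurrences. We assume the usual measurability conditions.

**Definition 3.1 (Series and mask).** A *series* is a vector $X\in\mathcal X^n$ drawn from an unknown distribution $\mathcal D$. Its coordinates are called *sites*. A *$p$-mask* is a set $S\subseteq[n]$, independent of $X$, that contains each site independently with probability $p$. We write $X_S$ for $S$ together with the values on it.

In [1], the sites are the $n=NT$ sensor–time pairs and the missing rate is $1-p$. To model the failure of whole sensors, take a sensor's entire record as one site.

**Definition 3.2 (Imputation risk).** An *imputer* $f$ returns a prediction $f(u,x_S)$ for each $u\notin S$. Fix a loss $\ell$ with values in $[0,1]$, and put $\ell_f(u,x,S)=\ell(f(u,x_S),x_u)$. The risk at rate $p$ is
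$$R_p(f)=\frac1{n(1-p)}\,\mathbb E\sum_{u\notin S}\ell_f(u,X,S)=\mathbb E\,\ell_f(U,X,S\setminus\{U\}),\tag{1}$$
where $S$ is a $p$-mask and $U$ is an independent uniform site.

**Definition 3.3 (Learners).** A *complete-data learner* $\mathcal A$ maps $d$ independent complete series to an imputer. It is *$B$-bit* if it reads each training value through a fixed map $\mathcal X\to\{0,1\}^B$. A *sparse-data learner* $\mathcal B$ maps $m$ independent $p$-masked series to an imputer. Both may be randomized. The risk of a learner is the expected risk of its output.

**Definition 3.4 (Mask-and-reconstruct loss).** Let $\delta>0$, and let $X^t_{S_t}$, $t\le m$, be masked series. Move each site of $S_t$ independently with probability $\delta$ into a *held-out set* $H_t$. The remaining sites form the *context* $C_t=S_t\setminus H_t$. Define
$$\widehat R(f)=\frac1{mn\delta p}\sum_{t=1}^m\sum_{u\in H_t}\ell_f(u,X^t,C_t).\tag{2}$$
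Then $\mathbb E\widehat R(f)=R_q(f)$. The *generalization gap* of a class $\mathcal F$ is
$$\operatorname{gap}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\big(R_q(f)-\widehat R(f)\big).$$

## 4 Theoretical Analysis

### 4.1 Sparse data versus complete data

The cost of sparsity is governed by
$$\Pi=\frac1{\delta p+\sqrt{p/n}} .$$

**Theorem 4.1.** *Let $\mathcal A$ be any $B$-bit complete-data learner that uses $d$ series.*

*(a) For $\delta>0$ and $m\ge1$, there is a sparse-data learner $\mathcal B$ using $m$ series such that, for every $\mathcal D$,*
$$R_p(\mathcal B)\le R_q(\mathcal A)+\sqrt{\frac{6Bd}{\delta p\,m}} .$$

*(b) Let $np\ge1$, $\delta\in[0,1/2]$, $\epsilon\in(0,1]$ and $m\ge100\,Bd\,\Pi/\epsilon^3$. There is a sparse-data learner $\mathcal B$ using $m$ series such that $R_p(\mathcal B)\le R_q(\mathcal A)+\epsilon$ for every $\mathcal D$.*

**Theorem 4.2.** *Let $\mathcal X=\{0,1\}$, with predictions in $[0,1]$ and absolute loss. Suppose $np\ge1000$, $\delta\in[0,1/2]$ and $1\le d\le2^{\sqrt{np}}$. There is a $1$-bit complete-data learner $\mathcal A$ using $d$ series with the following property. For every sparse-data learner $\mathcal B$ using $m\le d\,\Pi/1000$ series, some $\mathcal D$ satisfies*
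$$R_p(\mathcal B)\ge R_q(\mathcal A)+0.3 .$$

**Remark 4.3.** In the range of Theorem 4.2, one complete sample is worth $\Theta(\Pi)$ sparse samples in the worst case. This is $\Theta(1/p)$ for fixed $\delta>0$, and $\Theta(\sqrt{n/p})$ for $\delta=0$. So a dimension-free conversion for all learners requires some slack.

It is also essential that the test series is sparse. Theorem 4.1 does not recover $\mathcal D$, and it does not learn to predict from complete inputs.

The slack can be removed cheaply when the imputers tolerate the loss of a few observations. For $\mathcal X=[0,1]$, call an imputer *convex* if
$$f(u,x_S)=\alpha_0+\sum_{v\in S}\alpha_vx_v,\qquad \alpha\ge0,\qquad \alpha_0+\sum_{v\in S}\alpha_v\le1,$$
where $\alpha$ is an arbitrary function of $(u,S)$. This includes masked attention with static scores. It also includes any number of averaging steps on any graph, with any mask-dependent confidence weights. Let $\mathrm{OPT}_p$ be the least risk of a convex imputer chosen with knowledge of $\mathcal D$.

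**Corollary 4.4.** *Let $\mathcal X=[0,1]$, let $\ell$ be $1$-Lipschitz in each argument, and let $\epsilon\in(0,1]$. There is a sparse-data learner with $R_p(\mathcal B)\le\mathrm{OPT}_p+\epsilon$ for every $\mathcal D$ that uses*
$$m\le\frac{c\,\log n\,\log(2/\epsilon)}{p\,\epsilon^5}$$
*series. For absolute loss and $\epsilon<1/4$, more than $1/(2p)$ series are necessary.*

For fixed $\epsilon$ and $p\log n\to0$, this learner sees almost no pair of sites together. It still competes with an oracle that knows which sites resemble each other. No low-rank, smoothness or graph assumption is made.

The general conversion cannot be made efficient.

**Proposition 4.5.** *Assume that one-way functions exist. Take binary data, absolute loss, $p=1/2$, $\delta\in[0,1/2]$ and $n=\lambda^3$ with $\lambda\to\infty$. There are distributions $\mathcal D_\kappa$, $\kappa\in\{0,1\}^\lambda$, on all of which a polynomial-time learner with one complete series has $R_q=o(1)$. Every polynomial-time sparse-data learner has $R_p\ge1/2-o(1)$ on average over $\kappa$.*

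### 4.2 Iterative propagation versus one-step attention

We now consider minimizing (2) over a fixed architecture. In this subsection, $\mathcal X=[0,1]$, $\delta>0$, and $\ell$ is $1$-Lipschitz in the prediction.

The *propagation class* $\mathcal P$ has three parameters: a row-stochastic $n\times n$ matrix $P$, an initial vector $b\in[0,1]^n$, and a number of iterations $K\ge0$. Observed sites $v\in S$ are clamped at $h_v^k=x_v$ for all $k$. The other sites follow
$$h^0_v=b_v,\qquad h^k_v=\sum_wP_{vw}h^{k-1}_w ,$$
and the output is $f(u,x_S)=h^K_u$. This is label propagation, or feature propagation with random-walk normalization, on an arbitrary weighted directed graph.

The *attention class* $\mathcal T_F$ has free queries $\boldsymbol a_u\in\mathbb R^F$ and keys $\boldsymbol k_v\in\mathbb R^F$. It predicts
$$f(u,x_S)=\frac{\sum_{v\in S}e^{\langle \boldsymbol a_u,\boldsymbol k_v\rangle}x_v}{\sum_{v\in S}e^{\langle \boldsymbol a_u,\boldsymbol k_v\rangle}},$$
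and predicts $0$ when $S$ is empty. This is the sparse spatial attention of [1] with scalar values, free embeddings and no output network.

**Theorem 4.6.** *For every $\mathcal D$ and $m\ge1$,*
$$\operatorname{gap}(\mathcal P)\le c\sqrt{\frac{\log n\,\log(nm)}{\delta p\,m}} .$$
*For independent uniform bits and absolute loss, $\operatorname{gap}(\mathcal P)\ge1/4$ when $m\le1/(4\delta p)$.*

**Theorem 4.7.** *For every $\mathcal D$, $F\ge1$ and $m\ge1$,*
$$\operatorname{gap}(\mathcal T_F)\le c\sqrt{\frac{\min\{F,1/p\}\,\log n\,\log(nm)}{\delta p\,m}} .$$
*For independent uniform bits, absolute loss, $F\ge3$ and $np\ge1000$, we have $\operatorname{gap}(\mathcal T_F)\ge1/4$ when*
$$m\le\frac{\min\{F,\ \ln(np)/p\}}{100\,\delta p}.$$

**Remark 4.8.** The supremum in Theorem 4.6 ranges over about $n^2$ real parameters and over all $K$. The bound has no factor for depth, degree or mixing time. For fixed $\delta$, and up to logarithms, uniform generalization begins at $1/p$ samples for propagation and at $1/p^2$ for attention with $F\ge1/p$. For these two classes, the ordering suggested in [1] is reversed.

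Two restrictions apply. The class $\mathcal P$ excludes nonlinear activations and iteration-dependent matrices. The lower bounds concern the generalization gap, so a particular regularized fit of attention may still perform well.

## 5 Methodology

### 5.1 Selection among virtual training sets

Fix the random seed of $\mathcal A$. Let $\mathcal F_{\mathcal A}$ be the set of its outputs over all possible training inputs, so that
$$\ln|\mathcal F_{\mathcal A}|\le Bdn\ln2 .$$
Given $m$ masked training series and a masked test series, $\mathcal B$ proceeds as follows.

1. Pool all $m+1$ series, and split each into a context and a held-out set.
2. Choose $\hat f\in\mathcal F_{\mathcal A}$ with the smallest total held-out loss, breaking ties in a fixed order.
3. Impute the test series by applying $\hat f$ to its context.

Pooling is what removes the dimension. A union bound over independent series would need $m$ of order $dn$. We instead condition on all the values and contexts. The held-out indicators are then independent across entries, however strongly the values are correlated.

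For the same reason, the selection step works for dependent series and for missingness that depends on the values. Non-random missingness is listed as a future direction in [1].

**Proposition 5.1.** *Fix any $x^1,\dots,x^M\in\mathcal X^n$, a finite class $\mathcal F$, and $\delta>0$. Suppose the entries are observed independently, with probabilities $p_{tu}$ that may depend on the whole array and satisfy*
$$\frac p{1-p}\le\frac{p_{tu}}{1-p_{tu}}\le\Gamma\frac p{1-p}.$$
*Let $\hat f$ minimize the total held-out loss over $\mathcal F$, and define the loss on the missing entries by*
$$\widetilde R(f)=\frac1{Mn(1-p)}\sum_{t=1}^M\sum_{u\notin S_t}\ell_f(u,x^t,C_t).$$
*Then*
$$\mathbb E\widetilde R(\hat f)\le\Gamma\min_{f\in\mathcal F}\mathbb E\widetilde R(f)+\sqrt{\frac{8\ln|\mathcal F|}{\delta p\,Mn}} .$$

The selection rule does not need to know $p$, $\Gamma$ or the $p_{tu}$.

### 5.2 Compressing propagation by splicing walks

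A *list imputer* assigns to each site $u$ a default bit and an ordered list of distinct other sites. It returns the value of the first observed site on the list, or the default bit if there is none.

Lists for all sites can take order $n^2\log n$ bits to describe. Theorem 4.6 rests on the fact that the lists needed for a Markov chain take only $O(n\log^2n)$ bits on average.

**Lemma 5.2.** *There is a prefix-free set of words over an alphabet of size $n+2$, each word $w$ specifying a list imputer $g_w$, with the following property. For every $f\in\mathcal P$ there is a random word $w$ with $\mathbb E|w|\le n(4+\ln n)$ such that*
$$f(u,x_S)=\mathbb E\,g_w(u,x_S)\qquad\text{for all }x,\ S\text{ and }u\notin S .$$

The construction takes the sites in random order. The walk from each site runs until it meets an earlier site, and then follows the walk already stored there. Each resulting walk has the correct law, and each site stores only $O(\log n)$ new sites on average.

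## 6 Conclusion

Under independent masking and bounded loss, sparse training data costs any finite-precision imputation learner a factor $O(B\Pi)$ in samples at fixed accuracy, when $np\ge1$. For binary data this is optimal in the range of Theorem 4.2. For linear propagation with a shared matrix, neither the graph nor the number of iterations adds to the worst-case sample size for uniform generalization.

Two questions remain. First, can Corollary 4.4 be achieved in polynomial time with substantially fewer than $p^{-2}$ samples? The clustering bounds of [6] suggest that it cannot. Second, does Theorem 4.6 extend to nonlinear message passing with shared weights?

## References

[1] L. Deng, D. Lian, C. Wu, E. Chen. Learning from highly sparse spatio-temporal data. *NeurIPS*, 2024.

[2] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.

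[3] Y. Li, D. Shah, D. Song, C. L. Yu. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. arXiv:1705.04867.

[4] E. Candès, T. Tao. The power of convex relaxation: Near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.

[5] N. Srebro, N. Alon, T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*, 2004.

[6] B. Even. Clustering Gaussian mixtures with missing data: Computational and statistical thresholds. arXiv:2612.03565.

[7] K. A. Verchand, A. Pensia, S. Haque, R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.

[8] C. Caramanis, A. Kalavasis, A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

[9] I. Marisca, A. Cini, C. Alippi. Learning to reconstruct missing data from spatiotemporal graphs with sparse observations. *NeurIPS*, 2022.

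[10] G. Daras, K. Shah, Y. Dagan, A. Gollakota, A. Dimakis, A. Klivans. Ambient diffusion: Learning clean distributions from corrupted data. *NeurIPS*, 2023.

[11] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

[12] L. Ozarow, A. Wyner. Wire-tap channel II. *AT&T Bell Labs Tech. J.*, 1984.

[13] X. Zhu, Z. Ghahramani. Learning from labeled and unlabeled data with label propagation. CMU technical report, 2002.

[14] E. Rossi et al. On the unreasonable effectiveness of feature propagation in learning on graphs with missing node features. *Learning on Graphs*, 2022.

[15] A. Y. Du, E. Huang, D. Sharma. Tuning algorithmic and architectural hyperparameters in graph-based semi-supervised learning with provable guarantees. arXiv:2502.12937.

[16] D. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

[17] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.

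[18] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

[19] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[20] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[21] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *JACM*, 1986.

[22] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

## A Standard Tools

We use the following facts [19]. The $\sigma_i$ are independent uniform signs.

- **Maximal inequality.** If $\mathbb Ee^{sZ_j}\le e^{s^2V/2}$ for all $s>0$ and $j\le J$, then $\mathbb E\max_jZ_j\le\sqrt{2V\ln J}$.
- **Symmetrization.** For independent bounded processes $Y_i(\cdot)$,
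$$\mathbb E\sup_f\sum_i\big(\mathbb EY_i(f)-Y_i(f)\big)\le2\,\mathbb E\sup_f\sum_i\sigma_iY_i(f).$$
- **Contraction.** For $1$-Lipschitz maps $\psi_i$, we have $\mathbb E\sup_f\sum_i\sigma_i\psi_i(f_i)\le\mathbb E\sup_f\sum_i\sigma_if_i$.

## B Proofs of Proposition 5.1, Theorem 4.1 and Corollary 4.4

*Proof of Proposition 5.1.* Condition on all the contexts. For each pair $(t,u)$ with $u\notin C_t$, the number $\ell_{tu}(f)=\ell_f(u,x^t,C_t)$ is now fixed. The indicators $I_{tu}=\mathbf 1\{u\in H_t\}$ are independent, with odds $\delta p_{tu}/(1-p_{tu})$. In particular,
$$\mathbb P(I_{tu}=1)\ge\pi:=\frac{\delta p}{1-q}\ge\delta p .$$

Use (2) with $M$ in place of $m$. Since $1+(1-p)/(\delta p)=1/\pi$,
$$\widetilde R(f)-\widehat R(f)=\frac1{Mn(1-p)\pi}\sum_t\sum_{u\notin C_t}(\pi-I_{tu})\,\ell_{tu}(f).$$
For $s\ge0$,
$$\mathbb Ee^{s(\pi-I_{tu})}\le e^{s\pi}\big(1-\pi(1-e^{-s})\big)\le e^{\pi(s-1+e^{-s})}\le e^{\pi s^2/2}.$$
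The losses lie in $[0,1]$, so the maximal inequality applies with $V=Mn\pi$. It gives
$$\mathbb E\max_f\big(\widetilde R(f)-\widehat R(f)\big)\le\frac1{1-p}\sqrt{\frac{2\ln|\mathcal F|}{Mn\pi}}\le\sqrt{\frac{8\ln|\mathcal F|}{\delta pMn}} .\tag{3}$$

The upper bound on the odds gives $\mathbb EI_{tu}\le\Gamma\frac{\delta p}{1-p}\mathbb E(1-I_{tu})$. Hence $\mathbb E\widehat R(f)\le\Gamma\,\mathbb E\widetilde R(f)$ for each fixed $f$. Combine this with (3) and $\widehat R(\hat f)\le\widehat R(f)$, and average over the contexts. ∎

*Proof of Theorem 4.1.* (a) Use the learner of Section 5.1, and fix the seed of $\mathcal A$. The $M=m+1$ pooled series, with their masks and splits, are i.i.d. The choice of $\hat f$ is symmetric in them. Each series therefore contributes equally in expectation to $\widetilde R(\hat f)$, which gives
$$R_p(\mathcal B)=\mathbb E\widetilde R(\hat f).$$

Given $u\notin S_t$, the context $C_t$ is a $q$-mask on the other sites. Thus $\mathbb E\widetilde R(f)=R_q(f)$ for each fixed $f$. Apply Proposition 5.1 conditionally on the values, with $\Gamma=1$, and then average over the values:
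$$R_p(\mathcal B)\le\min_{f\in\mathcal F_{\mathcal A}}R_q(f)+\sqrt{\frac{8Bd\ln2}{\delta p(m+1)}} .$$
The output of $\mathcal A$ always belongs to $\mathcal F_{\mathcal A}$, so the minimum is at most its expected risk. Average over the seed and use $8\ln2<6$.

(b) Put $\delta'=\max\{\delta,\epsilon/(3\sqrt{np})\}\le1/2$ and $q'=(1-\delta')p$. Then
$$\delta'p\ge\tfrac14\big(\delta p+\epsilon\sqrt{p/n}\big)\ge\frac{\epsilon}{4\Pi}.$$
Part (a), applied with $\delta'$, gives $R_p(\mathcal B)\le R_{q'}(\mathcal A)+\epsilon/2$. If $\delta'=\delta$, we are done.

Otherwise $\delta'=\epsilon/(3\sqrt{np})$. We have
$$\mathrm{KL}\big(\mathrm{Ber}(q')\,\|\,\mathrm{Ber}(q)\big)\le\frac{(q-q')^2}{q(1-q)}\le4\delta'^2p .$$
By Pinsker's inequality, the laws of a $q'$-mask and a $q$-mask are within total variation distance $\delta'\sqrt{2np}<\epsilon/2$. The second form of (1) then gives $R_{q'}(\mathcal A)\le R_q(\mathcal A)+\epsilon/2$. ∎

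*Proof of Corollary 4.4.* We first show that $\mathrm{OPT}_q\le\mathrm{OPT}_p+\delta$. Obtain a $q$-mask $C$ from a $p$-mask $S$ by deleting each site with probability $\delta$. Given convex coefficients for $(u,S)$, discard those on $S\setminus C$. The prediction changes by at most $\sum_{v\in S\setminus C}\alpha_v$, whose mean is at most $\delta$. The remaining coefficients are admissible for $(u,C)$ and independent of $X$. The optimal coefficients for $(u,C)$ do at least as well.

Let $\mathcal A$ round its $d$ training series to $B$ bits, with error at most $2^{-B}$ per value. For each $(u,C)$, let it choose convex coefficients that minimize the empirical loss on the rounded series.

For fixed $(u,C)$, the predictors form the convex hull of at most $n+1$ functions: $0$, $1$ and $x_v$ for $v\in C$. By the three tools of Appendix A, the expected excess risk on rounded data is at most $2\sqrt{2\ln(n+1)/d}$. Rounding changes the loss of any convex predictor by at most $2\cdot2^{-B}$. Hence
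$$R_q(\mathcal A)\le\mathrm{OPT}_p+\delta+4\cdot2^{-B}+\sqrt{8\ln(n+1)/d}.$$
Choose
$$\delta=\frac\epsilon4,\qquad B=\Big\lceil\log_2\frac{16}\epsilon\Big\rceil,\qquad d=\Big\lceil\frac{128\ln(n+1)}{\epsilon^2}\Big\rceil,\qquad m=\Big\lceil\frac{96Bd}{\delta p\epsilon^2}\Big\rceil .$$
The three error terms above and the one in Theorem 4.1(a) are then each at most $\epsilon/4$.

For the lower bound, let $\mathcal D$ be the point mass at a uniformly chosen $\theta\in\{0,1\}^n$, so that $\mathrm{OPT}_p=0$. If $m\le1/(2p)$, the target site is never observed in training with probability $(1-p)^m\ge1/2$. On that event the expected absolute loss is $1/2$. ∎

## C Proof of Theorem 4.2

Put
$$\mu=np,\qquad k=\big\lfloor(1-\delta)\mu-13\sqrt\mu\big\rfloor\ge1,\qquad J=\lceil d/10\rceil .$$
All linear algebra is over $\mathbb F_2$. Choose $G\in\mathbb F_2^{n\times k}$ and $\theta_1,\dots,\theta_J\in\mathbb F_2^n$ independently and uniformly. A series from $\mathcal D_{G,\theta}$ is
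$$X=\theta_j+Gz,$$
where the *type* $j\in[J]$ and the vector $z\in\mathbb F_2^k$ are uniform. Write $G_S$ for the rows of $G$ indexed by $S$.

**The complete-data learner.** The learner $\mathcal A_G$ stores its training series $X^1,\dots,X^d$. Given $(u,x_S)$, it looks for $i$ and $z'$ with $(x-X^i)_S=G_Sz'$. It predicts $(X^i+Gz')_u$, or $0$ if there is no solution.

The prediction is correct if the test type occurs in training, $G_S$ is injective, and $(\theta_j-\theta_{j'})_S\notin\operatorname{im}G_S$ for every other type $j'$. We bound the probability that one of these conditions fails.

- The test type is absent from training with probability $(1-1/J)^d$. This is $0$ if $d\le10$. Otherwise $J\le d/5$, and it is at most $e^{-5}<0.01$.
- In the second form of (1) at rate $q$, the context size $|S|$ is $\mathrm{Bin}(n-1,q)$. Its mean is at least $k+12\sqrt\mu$ and its variance is at most $\mu$. By Chebyshev's inequality, $|S|\ge k+2\sqrt\mu$ with probability at least $0.99$.
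- Given such an $S$, the matrix $G_S$ fails to be injective with probability at most $2^{k-|S|}$. Each other type matches with probability at most $2^{k-|S|}$. The total is at most $J2^{-2\sqrt\mu}\le2^{-\sqrt\mu}<0.01$.

Thus
$$\mathbb E_{G,\theta}R_q(\mathcal A_G)\le0.03 .\tag{4}$$

**Any sparse-data learner.** Fix $G$, and reveal to $\mathcal B$ the types of all the series. Let $j$ be the test type.

An observation $y_t$ of type $j$ on a mask $S_t$ has likelihood proportional to $\mathbf 1\{y_t-(\theta_j)_{S_t}\in\operatorname{im}G_{S_t}\}$. Given the training data, $\theta_j$ is therefore uniform on an affine space of codimension at most
$$r=\sum_{t\text{ of type }j}\big(|S_t|-\operatorname{rank}G_{S_t}\big).$$
It follows that the test series is uniform on a coset of a subspace $V$ with $\dim V^\perp\le r$.

Now reveal the test values on its mask $S$. A missing coordinate $u$ is still a uniform bit, unless $V^\perp$ contains a vector that is supported on $S\cup\{u\}$ and is nonzero at $u$. Such vectors for distinct $u\notin S$ are linearly independent. So at most $r$ missing coordinates are determined, and each of the others has expected loss $1/2$.

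Let $\bar r(G)=\mathbb E_S[|S|-\operatorname{rank}G_S]$ for a $p$-mask $S$. Then $\mathbb Er=m\bar r(G)/J$, and
$$\mathbb E_\theta R_p(\mathcal B)\ge\frac12-\frac{\mathbb Er}{2n(1-p)}\ge\frac12-\frac{m\bar r(G)}{Jn}\ge\frac12-\frac{\Pi\,\bar r(G)}{100\,n}.\tag{5}$$
The last step uses $m\le d\Pi/1000$ and $J\ge d/10$.

**Choice of $G$.** For a uniform $a\times k$ matrix, $2^{\min(a,k)-\operatorname{rank}}$ counts the kernel vectors on the smaller side. Its mean is at most $2$. By Jensen's inequality, $\mathbb E[\min(a,k)-\operatorname{rank}]\le1$. Hence
$$\mathbb E_G\bar r(G)\le\mathbb E(|S|-k)_++1\le(\mu-k)+\sqrt\mu+1\le15(\delta\mu+\sqrt\mu)=\frac{15n}{\Pi}.$$
Together with (4), this shows that some $G$ satisfies
$$\frac12-\frac{\Pi\,\bar r(G)}{100\,n}-\mathbb E_\theta R_q(\mathcal A_G)\ge0.5-0.15-0.03>0.3 .$$
This choice of $G$ does not depend on $\mathcal B$. Take $\mathcal A=\mathcal A_G$. By (5), for every $\mathcal B$ some $\theta$ gives the required difference in risk. ∎

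## D Proof of Proposition 4.5

One-way functions yield pseudorandom functions [20, 21]. These are efficiently computable bit-valued functions $\phi_\kappa$ that, for a uniform key $\kappa$, no polynomial-time oracle algorithm can distinguish from a random function with non-negligible advantage.

A series from $\mathcal D_\kappa$ has three parts.

1. For each bit of $\kappa$, a block of $\lambda$ bits that is uniform subject to having that bit as its parity.
2. A fresh uniform string $y\in\{0,1\}^\lambda$, with each bit repeated $\lambda$ times.
3. The bit $\phi_\kappa(y,u)$ at each of the remaining $n-2\lambda^2$ sites $u$.

One complete series reveals $\kappa$. A $q$-mask reveals $y$ except with probability $\lambda(3/4)^\lambda$, and part 3 can then be computed. Since part 3 holds a $1-2/\lambda$ fraction of the sites, $R_q=o(1)$.

A polynomial-time sparse-data learner reads polynomially many series. Except with probability $o(1)$, no block of part 1 is fully observed in any of them, including the test series. On this event, which depends only on the masks, the observed bits of part 1 are uniform and independent of $\kappa$.

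The experiment with a target in part 3 can therefore be simulated with oracle access to $\phi_\kappa$. If the oracle is a truly random function, the test string $y$ is new with probability $1-o(1)$, and the target is then an independent uniform bit. By pseudorandomness, the risk under $\phi_\kappa$ is at least $1/2-o(1)$. ∎

## E Proof of Lemma 5.2

Fix $(P,b,K)$. Let $W$ be a $P$-walk from $u\notin S$, and let $\tau$ be its hitting time of $S$. Induction on $K$ gives
$$f(u,x_S)=\mathbb E\big[x_{W_\tau}\mathbf 1\{\tau\le K\}+b_{W_K}\mathbf 1\{\tau>K\}\big].\tag{6}$$

**Splicing.** Choose a uniformly random order of the sites. Independently, draw independent infinite $P$-walks $W^u$, one from each site $u$. Let $\tau_u\le\infty$ be the first time that $W^u$ visits a site earlier than $u$ in the order. If $\tau_u<\infty$, call that site the *parent* of $u$.

Define $\widetilde W^u$ recursively along the order. It follows $W^u$ until time $\tau_u$, and then follows the spliced walk of the parent.

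Condition on the order. The spliced walks of the earlier sites are independent of $W^u$, and $\tau_u$ is a stopping time for $W^u$. By induction and the strong Markov property, each $\widetilde W^u$ is a $P$-walk from $u$.

**The list imputer.** Give $u$ the list of other sites visited by $\widetilde W^u$ up to time $K$, in order of first visit. Let $k_u\le n-1$ be its length. Draw the default bit $\beta_u$ with conditional mean $b_{\widetilde W^u_K}$. By (6), the expectation of this list imputer is $f$.

**Encoding.** Let $A_u$ list the sites other than $u$ visited by $W^u$ up to and including time $\tau_u$, in order of first visit. For $u=1,\dots,n$, write down:

- the list $A_u$;
- one of two end markers, recording whether $u$ has a parent;
- the number $k_u$ and the bit $\beta_u$, using one symbol each.

These words use $n+2$ symbols and form a prefix-free set.

The word determines the imputer without reference to $(P,b,K)$. If $u$ has a parent, it is the last entry of $A_u$. The full first-visit order of $\widetilde W^u$ consists of $u$, then $A_u$, then the full first-visit order of the parent, with repetitions deleted. This recursion terminates because the parent relation is acyclic. The list of $u$ consists of the $k_u$ entries that follow $u$.

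**Length.** Condition on $W^u$, and let $u,v_1,v_2,\dots$ be its first-visit order. The event $|A_u|\ge j$ requires $u$ to precede all of $v_1,\dots,v_{j-1}$ in the random order. Its probability is therefore at most $1/j$. Thus $\mathbb E|A_u|\le1+\ln n$, and
$$\mathbb E|w|=\sum_u\big(\mathbb E|A_u|+3\big)\le n(4+\ln n).\qquad∎$$

## F Proofs of Theorems 4.6 and 4.7

Both classes consist of mixtures of list imputers. For $\mathcal P$ this is Lemma 5.2.

For $\mathcal T_F$, draw independent standard Gumbel variables $\gamma_{uv}$. List the sites $v\ne u$ in decreasing order of $\langle\boldsymbol a_u,\boldsymbol k_v\rangle+\gamma_{uv}$, breaking ties by index, and use default $0$. By the Gumbel-max identity, the first member of $S$ on this list has the softmax distribution on $S$.

### F.1 Lists at one site

**Lemma F.1.** *Fix a site $u$ and $x^1,\dots,x^k\in[0,1]^n$, where $k\le m$. Let $C_1,\dots,C_k$ be independent $q$-masks on $[n]\setminus\{u\}$. Then*
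$$\mathbb E\sup_{g}\sum_{t=1}^k\sigma_t\,g(u,x^t_{C_t})\le c\sqrt{\frac{k\log n\,\log(2m)}p},$$
*where the supremum is over all list imputers.*

*Proof.* Assume $k\ge1$, and put $L=\lceil\ln(2m)/q\rceil$. Truncate each list to its first $L$ entries. There are at most $2n^L$ truncated lists with default bits. By the maximal inequality, they contribute at most $\sqrt{2k\ln(2n^L)}$.

Truncation changes the prediction for series $t$ only if the list has more than $L$ entries and $C_t$ misses the first $L$. For a fixed set of $L$ sites, the number of contexts that miss it is binomial, with mean $k(1-q)^L\le1/2$. By Hoeffding's lemma and the maximal inequality, the expected maximum of this number over all such sets is at most $1/2+\sqrt{kL\ln n/2}$.

Add the two bounds and use $q\ge p/2$. ∎

### F.2 Upper bounds

Let $\mathcal F$ be either class, and define
$$\overline R(f)=\frac1{mn(1-q)}\sum_t\sum_{u\notin C_t}\ell_f(u,X^t,C_t).$$
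This is the conditional mean of $\widehat R(f)$ given the values and contexts. Its own mean is $R_q(f)$.

To compare $R_q$ with $\overline R$, take the supremum separately at each site $u$. Symmetrize over the independent series and apply contraction. A linear functional has no larger supremum over mixtures of lists than over lists. Condition on the values and on $\{t:u\notin C_t\}$, and apply Lemma F.1. This gives
$$\mathbb E\sup_f\big(R_q(f)-\overline R(f)\big)\le c\sqrt{\frac{\log n\,\log(2m)}{pm}} .\tag{7}$$

To compare $\overline R$ with $\widehat R$, condition on the values and contexts. Symmetrize over the independent held-out indicators and apply contraction. With $H=\{(t,u):u\in H_t\}$, we obtain
$$\mathbb E\sup_f\big(\overline R(f)-\widehat R(f)\big)\le\frac2{mn\delta p}\,\mathbb E\sup_fZ(f),\qquad Z(f)=\sum_{(t,u)\in H}\sigma_{tu}f(u,X^t_{C_t}).\tag{8}$$
Note that $\mathbb E|H|=mn\delta p$ and $\mathbb E_\sigma e^{sZ(f)}\le e^{s^2|H|/2}$.

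**Propagation.** Put $\Lambda=n(4+\ln n)\ln(n+2)$. For $s>0$, let
$$\Psi=\sum_w(n+2)^{-|w|}e^{sZ(g_w)},$$
where the sum runs over the words of Lemma 5.2. The inequalities of Kraft and Jensen give $\mathbb E_\sigma\ln\Psi\le s^2|H|/2$.

Every word satisfies $sZ(g_w)\le|w|\ln(n+2)+\ln\Psi$. Averaging over the random word of $f$ gives $sZ(f)\le\Lambda+\ln\Psi$, simultaneously for all $f\in\mathcal P$. Optimizing over $s$,
$$\mathbb E_\sigma\sup_{f\in\mathcal P}Z(f)\le\sqrt{2\Lambda|H|}.$$
So (8) is at most $c\log n/\sqrt{\delta pm}$. Adding (7) proves the upper bound in Theorem 4.6.

**Attention, in terms of $F$.** We may assume $F\le n$, since a larger width produces no new score matrices. We use Warren's bound in the form given in [22]: $M\ge r$ polynomials of degree at most $2$ in $r$ real variables realize at most $(16eM/r)^r$ sign patterns in $\{-1,0,1\}^M$.

For fixed $\gamma$, all the lists are determined by the signs of at most $n^3$ quadratic polynomials in the $2nF$ parameters. Hence at most $\exp(cnF\log n)$ list imputers occur. Move the expectation over $\gamma$ outside the supremum and apply the maximal inequality:
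$$\mathbb E_\sigma\sup_{f\in\mathcal T_F}Z(f)\le c\sqrt{nF\log n\,|H|}.$$
By (7) and (8), $\operatorname{gap}(\mathcal T_F)\le c\sqrt{F\log n\log(nm)/(\delta pm)}$.

**Attention, in terms of $1/p$.** Repeat the argument for (7) with $\widehat R$ in place of $\overline R$, conditioning on $T_u=\{t:u\in H_t\}$. Since $\mathbb E|T_u|=m\delta p$,
$$\operatorname{gap}(\mathcal T_F)\le\frac1n\sum_u\frac{c}{m\delta p}\,\mathbb E\sqrt{\frac{|T_u|\log n\,\log(2m)}p}\le c\sqrt{\frac{\log n\,\log(2m)}{\delta p^2m}} .$$
The two estimates together prove the upper bound in Theorem 4.7.

### F.3 Lower bounds

For independent uniform bits and absolute loss, every imputer with values in $[0,1]$ has $R_q=1/2$. It therefore suffices to show that $\mathbb E\inf_f\widehat R(f)\le1/4$. By (2), this holds if each held-out entry is fitted with conditional probability at least $3/4$.

**Propagation.** Take $K=0$. If $u$ is held out exactly once, set $b_u$ equal to its held-out value. Given $u\in H_t$, the probability that $u$ is also held out in another series is at most $m\delta p\le1/4$.

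**Attention.** Use the keys $\boldsymbol k_v=(1,v,\dots,v^{F-1})$. For $t\in T_u$, call a site $v\ne u$ a *witness* for $(t,u)$ if
$$v\in C_t,\qquad X^t_v=X^t_u,\qquad v\notin C_s\ \text{ for all }s\in T_u\setminus\{t\}.$$

Suppose $2|T_u|+1\le F$. Choose one witness for each $t\in T_u$ that has one, and call the resulting set $Y_u$. Let $\boldsymbol a_u$ be the coefficient vector of the polynomial
$$v\longmapsto-\beta\prod_{w\in Y_u}(v-w)^2 .$$
The scores are $0$ on $Y_u$ and at most $-\beta$ elsewhere. If $(t,u)$ has a witness, its chosen witness is the only member of $Y_u\cap C_t$. The loss at $(t,u)$ therefore tends to $0$ as $\beta\to\infty$. The queries of different sites are separate parameters, so these choices can be made simultaneously.

Condition on $u\in H_t$, and put $k=|T_u|-1$. By Markov's inequality, with probability at least $7/8$,
$$k\le8m\delta p\le0.08\min\{F,\ln(np)/p\}.$$
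On this event $2k+3\le F$. For $k=0$ this is the assumption $F\ge3$, and otherwise $F\ge12k$. Also $(1-q)^k\ge e^{-2pk}\ge(np)^{-1/2}$.

Given $T_u$ and $X^t_u$, each other site is independently a witness with probability $\frac q2(1-q)^k$. Since $(n-1)q/2\ge np/8$, the probability that there is no witness is at most $e^{-\sqrt{np}/8}<1/8$.

Each held-out entry is thus fitted in the limit with probability at least $3/4$. This proves $\operatorname{gap}(\mathcal T_F)\ge1/4$. ∎
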